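# On the degree threshold for sampling H-colourings when H is random

Claude

*Autonomous unpublished manuscript*

## Abstract

An *$H$-colouring* of a graph $G$ is a homomorphism from $G$ to a fixed graph $H$. We ask how large the maximum degree $\Delta$ of $G$ can be before sampling a uniform $H$-colouring becomes hard, and we answer this to within an additive constant for almost every $H$.

Let $H$ be a uniformly random graph on $h$ vertices, with any set of loops added, and let $\Delta^*=\log_2h-2\log_2\log_2h$. There is an absolute constant $C$ such that the following hold with probability tending to 1 as $h\to\infty$. If $\Delta\le\Delta^*-C$, the Glauber dynamics mixes in $O(n\log n)$ steps on every $n$-vertex graph of maximum degree at most $\Delta$, and there is an FPRAS for counting. If $\Delta\ge\Delta^*+C$, approximate counting on this class of graphs is NP-hard. The class then also contains graphs on which the Glauber dynamics is not ergodic, and graphs on which every chain that recolours a sufficiently small fraction of the vertices per step needs exponential time.

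The same holds for every fixed edge density $p\le1/2$, with logarithms to base $1/p$. When $p$ is small enough, the complexity is determined for all but at most one value of $\Delta$.

## 1 Introduction

Let $H=(W,F)$ be a graph on $h$ vertices, in which loops are allowed, and let $G=(V,E)$ be a simple graph on $n$ vertices. We call the elements of $W$ *colours*. An *$H$-colouring* of $G$ is a map $c:V\to W$ which sends edges to edges, and $\Omega$ denotes the set of these maps. For $X\subseteq W$, let $N(X)$ be the set of colours adjacent to *every* member of $X$, with $N(\emptyset)=W$.

One step of the *Glauber dynamics* picks a random vertex of $G$ and gives it a uniformly random colour from $N(X)$, where $X$ is the set of colours on its neighbours. More generally, a Markov chain on $\Omega$ is *$d$-cautious* if no step changes the colours of more than $d$ vertices. Its *mixing time* is the number of steps needed to come within variation distance $1/4$ of the steady state from the worst starting point.

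Cooper, Dyer and Frieze [8] studied which graphs $H$ admit sampling by such chains. For every non-trivial connected $H$ that is bipartite or has a loop, they found a constant $\xi>0$ and a degree $r_0(H)$ beyond which $\xi n$-cautious chains can need exponential time. They also gave weights on the colours which make the Glauber dynamics rapidly mixing when $H$ is a looped tree. Dyer, Jerrum and Vigoda [10] extended this to all dismantlable $H$, the graphs for which the dynamics is ergodic on every $G$ [4]. On the side of complexity, exact counting is #P-complete for non-trivial $H$ [9]. Approximate counting without a degree bound is #BIS-hard when $H$ has no trivial component [13].

These results leave open the degree at which uniform sampling becomes hard for a given $H$, and whether Markov chains work all the way up to that degree. Matching upper and lower bounds are known for some special models. The best known is the hard-core model, where the boundary is the uniqueness threshold of the regular tree [20, 21]. Here we treat a typical $H$. We show that ergodicity, rapid mixing and tractability all end at the same degree, up to an additive constant, and we find that degree.

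Fix $p\in(0,\frac12]$ and put $b=1/p$. Join each pair of distinct colours independently with probability $p$, and then add any set of loops. We write **whp** for "with probability tending to 1 as $h\to\infty$". Taking $p=\frac12$ gives statements about almost every graph. In all computational statements $H$ is fixed and $G$ is the input. For a constant $K$, let

$$\Delta_-=\max\{\Delta:\ hp^\Delta\ge K\Delta\ln h\},\qquad \Delta_+=\min\{\Delta:\ hp^\Delta\le\Delta^2/K\},\qquad\zeta=e^{1/\Delta_+}.$$

**Theorem 1** *There is an absolute constant $K$ such that, for every fixed $p\in(0,\frac12]$, **whp** the following hold for every choice of loops.*

*(a) On graphs of maximum degree $\Delta_+$, it is NP-hard to approximate $|\Omega|$ within a factor $\zeta^n$. Unless NP = RP, no polynomial time algorithm samples from $\Omega$ within variation distance $\frac12$ of uniform on these graphs.*

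*(b) There are arbitrarily large bipartite graphs of maximum degree $\Delta_+$ on which every $\frac n{2\Delta_+}$-cautious chain with uniform steady state has mixing time at least $\zeta^n$.*

*(c) There is a bipartite graph of maximum degree at most $\Delta_++1$ on which the Glauber dynamics is not ergodic. This remains so for any positive weights on the colours.*

*(d) On every graph of maximum degree at most $\Delta_-$, the Glauber dynamics is ergodic and has spectral gap at least $1/(2n)$. It comes within variation distance $\epsilon$ of uniform in $O(n\log(n/\epsilon))$ steps, where the implied constant depends on $H$. There is an FPRAS for $|\Omega|$ on these graphs.*

To see how close the two degrees are, let

$$\Delta^*=\log_bh-2\log_b\log_bh,$$

so that $hp^{\Delta^*}=(\log_bh)^2$. Both $\Delta_-$ and $\Delta_+$ are $(1+o(1))\log_bh$, and so their definitions give

$$\Delta^*-1-\log_b(K\ln b)-o(1)<\Delta_-<\Delta_+<\Delta^*+1+\log_bK+o(1).\tag{1}$$

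Thus both lie within an absolute constant of $\Delta^*$. If $p$ is so small that $b>K^2\ln b$, then $\Delta_+-\Delta_-\le2$ for large $h$, and parts (a) and (d) leave at most one degree undecided. For $p=\frac12$ they leave a bounded number, which we have not tried to minimise.

The threshold has a combinatorial meaning. Let $\gamma(H)$ be the least size of a set $X$ with $N(X)=\emptyset$. Greedy colouring cannot get stuck on a graph of maximum degree less than $\gamma(H)$. For proper $q$-colourings $\gamma=q$, and approximate counting is known to be hard when $\Delta>q\ge3$ [14]. For almost every $H$, sampling is feasible essentially as long as the greedy algorithm is guaranteed to work.

**Corollary 2** *There is an absolute constant $C$ such that, for fixed $p\in(0,\frac12]$, **whp** $\gamma(H)-C\le\Delta_-$ and $\Delta_++1\le\gamma(H)+C$. For sufficiently small $p$ we may take $C=3$.*

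Here is the intuition for the value of $\Delta^*$. A set of $\Delta$ colours has about $\mu=hp^\Delta$ common neighbours. Given the rest of a colouring, adjacent vertices have correlation of order $\mu^{-1/2}$, which is harmless if $\mu\gg\Delta^2$. On the other hand, two vertices with the same $\Delta$ neighbours receive the same colour with probability about $1/\mu$, rather than $1/h$. When $\mu\ll\Delta^2$, a group of such vertices of size proportional to $\Delta$ therefore contains many coincidences, as in the birthday problem. Coincidences in adjacent groups repel each other, and the groups behave like a hard-core gas of large activity.

The closest earlier work on random $H$ is that of Fadnavis, Kahle and Martinez-Figueroa [11]. For $p=\frac12$ they showed that long range action on trees begins at branching number $(1+o(1))\log_2h$. By an inequality of Brightwell and Winkler [5], ergodicity then fails at degree $(2+o(1))\log_2h$. Part (c) halves this bound, and part (d) shows that the new bound is right up to an additive constant.

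Our proofs use several known ideas. Sly [19] showed, with a specially designed spin system, that short cycles can cause a phase transition which is absent on the tree. Deducing hardness at large activity from the inapproximability of independent sets follows Luby and Vigoda [17]. The criterion for rapid mixing that we verify is the pairwise spectral condition of Leake and Oveis Gharan [16].

We prove parts (a) and (b) in section 2. Section 3 constructs a colouring from which the Glauber dynamics cannot move, giving (c). In section 4 we prove (d) and Corollary 2. Throughout, $h$ is assumed to be sufficiently large.

## 2 Proof of Theorem 1(a) and (b)

We turn a cubic graph $\Gamma$ into a graph $G$ whose typical $H$-colourings display nearly maximum independent sets of $\Gamma$. Let $\nu$ be the number of vertices of $\Gamma$, and let $\alpha(\Gamma)$ be its independence number.

There is an absolute constant $\delta>0$ such that it is NP-hard, given a cubic graph $\Gamma$ and a number $a$, to distinguish $\alpha(\Gamma)\ge a$ from $\alpha(\Gamma)\le a-\delta\nu$ [1, 7]. We may assume that $\delta\le1/1000$. Put $\eta=\delta/5$, and fix a power of two $\lambda\ge2$ so large that

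$$4\lambda^J\le e^{\eta\lambda},\qquad\text{where }J=2\log_2\lambda.\tag{2}$$

In particular $\eta\lambda\ge1$. We require $K\ge2\cdot10^4\lambda$.

In this section $\Delta=\Delta_+$ and $\mu=hp^\Delta$. By the minimality of $\Delta$,

$$p(\Delta-1)^2/K<\mu\le\Delta^2/K.\tag{3}$$

So $\mu\to\infty$ and $\Delta\le\log_bh$. Let $s$ be the largest integer with $\binom s2\le\lambda\mu$. Then $s\to\infty$ and $\binom s2/\mu\to\lambda$. Also $s\le1+\sqrt{2\lambda\mu}\le\Delta/50$, and hence $p^{-s}\le h^{1/50}$. Put $t=\Delta-3s$.

We need only one property of $H$.

**P1** If $|X|\le3s$, then $|N(X)|$ lies between $(1-h^{-1/4})hp^{|X|}$ and $(1+h^{-1/4})hp^{|X|}$.

This holds **whp** for every choice of loops. Indeed, $|N(X)\setminus X|$ does not depend on the loops, and is binomial with mean $(h-|X|)p^{|X|}\ge h^{0.93}$. By the Chernoff bound, P1 fails for a given $X$ with probability at most $\exp(-h^{0.4})$. There are only $\exp(O(\ln^2h))$ sets $X$.

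### The construction

For each vertex $v$ of $\Gamma$, take a set $B_v$ of $s$ vertices and a set $P_v$ of $t$ vertices. Join all of $B_v$ to all of $P_v$. For each edge $uv$ of $\Gamma$, join all of $B_u$ to all of $B_v$. The resulting graph $G$ has maximum degree $t+3s=\Delta$ and has $n=(s+t)\nu\le\Delta\nu$ vertices. Thus $\zeta^n\le e^\nu$. If $\Gamma$ is bipartite, so is $G$.

The *profile* of $c\in\Omega$ is the vector with entries $j_v=s-|c(B_v)|$. For $0\le j<s$, let

$$w(j)={s\brace s-j}\mu^{-j},$$

where ${s\brace k}$ is the number of partitions of an $s$-set into $k$ classes. Let $\Lambda=h^{s+t}p^{st+3s^2/2}$.

**Lemma 3** *Assume P1. For every cubic graph $\Gamma$ and every $(j_v)\in\{0,\dots,s-1\}^{V(\Gamma)}$, the number of colourings with this profile is within a factor $2^\nu$ of*

$$\Lambda^\nu\prod_{v\in V(\Gamma)}w(j_v)\prod_{uv\in E(\Gamma)}p^{j_uj_v}.\tag{4}$$

**Proof** Fix a partition of each $B_v$ into $k_v=s-j_v$ classes. Let $\Gamma'$ be the graph whose vertices are these classes, with every class of $B_u$ joined to every class of $B_v$ when $uv\in E(\Gamma)$. It has $\nu'=\sum_vk_v\le s\nu$ vertices, $e'=\sum_{uv}k_uk_v$ edges, and maximum degree at most $3s$. Let $Z$ be the number of $H$-colourings of $\Gamma'$ which give distinct colours to the classes within each $B_v$. We claim that

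$$(1-2h^{-1/4})^{\nu'}\le\frac Z{h^{\nu'}p^{e'}}\le(1+h^{-1/4})^{2\nu'}.\tag{5}$$

Call two vertices of $\Gamma'$ *close* if they have a common neighbour. Each vertex is close to at most $9s^2$ others, and two classes of the same $B_v$ are close. Order the vertices, and let $d_z$ be the number of earlier neighbours of $z$. Then $\sum_zd_z=e'$.

For the lower bound, colour the vertices in order, always avoiding the colours of earlier close vertices. The earlier neighbours of $z$ are pairwise close, so they have $d_z$ distinct colours. By P1, the number of choices for $z$ is at least

$$(1-h^{-1/4})hp^{d_z}-9s^2\ge(1-2h^{-1/4})hp^{d_z}.$$

For the upper bound, classify the colourings of $\Gamma'$ by the set $R$ of vertices which repeat the colour of an earlier close vertex. Fix $R$ and again colour in order. A vertex $z\in R$ has at most

$$9s^2\le hp^{d_z}\cdot\frac{9s^2}{hp^{3s}}$$

choices. Now let $z\notin R$, and suppose that $r_z$ of its earlier neighbours lie in $R$. Its other earlier neighbours have distinct colours, so $z$ has at most $(1+h^{-1/4})hp^{d_z-r_z}$ choices. Since $\sum_zr_z\le3s|R|$, we get

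$$Z\le h^{\nu'}p^{e'}(1+h^{-1/4})^{\nu'}\sum_R\left(\frac{9s^2}{hp^{6s}}\right)^{|R|}.$$

The fraction in the sum is at most $h^{-1/4}$, and (5) follows.

Each colouring counted by $Z$ extends to $P_v$ in $|N(c(B_v))|^t$ ways, which is $(1+o(1))(hp^{k_v})^t$ by P1. Since $s,t=O(\ln h)$, all the errors together amount to a factor of at most $2^\nu$. Summing over the partitions, the number we want is within this factor of

$$\prod_v{s\brace k_v}h^{k_v+t}p^{tk_v}\prod_{uv}p^{k_uk_v}.$$

Finally, substitute $k_uk_v=s^2-sj_u-sj_v+j_uj_v$. As $\Gamma$ is cubic, the factors with exponent linear in $j_v$ combine to give $(hp^{t+3s})^{-j_v}=\mu^{-j_v}$. This yields (4). $\square$

Call $v$ *heavy* if $j_v\ge J$. Let $S(c)$ be the set of heavy vertices, and let $I(c)$ be the set of heavy vertices with no heavy neighbour. Clearly $I(c)$ is independent in $\Gamma$.

**Lemma 4** *Assume P1.*

*(i) For every $a$, at most $\Lambda^\nu e^{\lambda(a+\eta\nu)}$ colourings have $|I(c)|\le a$.*

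*(ii) For every independent set $S$ of $\Gamma$, at least $\Lambda^\nu e^{\lambda(|S|-\eta\nu)}$ colourings have $S(c)=S$.*

**Proof** A partition of an $s$-set into $s-j$ classes is the set of components of some graph with $j$ edges. Hence ${s\brace s-j}\le\binom s2^j/j!$, and $w(j)\le\lambda^j/j!$. Counting only the partitions into pairs and singletons shows that $w(j)\to\lambda^j/j!$ for each fixed $j$. So, using (2),

$$\sum_{j<J}w(j)\le\lambda^J,\qquad\tfrac12e^\lambda\le\sum_{j\ge J}w(j)\le e^\lambda,\qquad\sum_jw(j)\lambda^{-j}\le e\le\lambda^J.\tag{6}$$

For (i), fix the heavy set $S$, which determines $I=I(c)$, and sum (4) over the profiles with this heavy set. If $u$ and $v$ are both heavy, then

$$p^{j_uj_v}\le2^{-J(j_u+j_v)/2}=\lambda^{-j_u}\lambda^{-j_v}.$$

The product over edges in (4) is therefore at most $\prod_{v\in S\setminus I}\lambda^{-j_v}$. By (6), the sum is at most $\Lambda^\nu e^{\lambda|I|}\lambda^{J\nu}$. There are at most $2^\nu$ choices for $S$, and Lemma 3 contributes another factor $2^\nu$. Now apply (2).

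For (ii), take $j_v\ge J$ on $S$ and $j_v=0$ elsewhere. Every edge factor in (4) is then 1, and $w(0)=1$. By Lemma 3 and (6), there are at least $2^{-\nu}\Lambda^\nu(e^\lambda/2)^{|S|}$ such colourings. Again apply (2). $\square$

### Hardness

Lemma 4 gives

$$\big|\ln|\Omega|-\nu\ln\Lambda-\lambda\alpha(\Gamma)\big|\le\eta\lambda\nu.$$

An estimate of $|\Omega|$ within a factor $\zeta^n\le e^\nu$ thus determines $\alpha(\Gamma)$ to within $2\eta\nu<\delta\nu/2$. This solves the NP-hard gap problem.

Lemma 4 also shows that a uniform $c\in\Omega$ has $|I(c)|\le\alpha(\Gamma)-3\eta\nu$ with probability at most $e^{-\eta\lambda\nu}\le e^{-\nu}$. So a sampler with error at most $\frac12$ finds an independent set of size greater than $\alpha(\Gamma)-\delta\nu$ with probability at least $\frac12-e^{-\nu}$. If it ran in polynomial time, the gap problem would be in RP. This proves (a).

### Slow mixing

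Let $\Gamma$ be a cubic bipartite Ramanujan graph, with sides $V_1,V_2$. There are arbitrarily large such graphs [18]. Every set $U$ of at most $\nu/2$ vertices has at least $\frac12(3-2\sqrt2)|U|\ge|U|/12$ edges leaving it. Define

$$D(c)=|S(c)\cap V_1|-|S(c)\cap V_2|.$$

Let $\Omega_+$ and $\Omega_-$ be the sets of colourings with $D\ge0.3\nu$ and $D\le-0.3\nu$ respectively, and let $\Omega_0$ be the rest.

We claim that $|I(c)|\le(\frac12-\delta)\nu$ on $\Omega_0$. Suppose that $I=I(c)$ is larger. Then at most $3\delta\nu$ edges of $\Gamma$ miss $I$. These are the only edges leaving $U=(I\cap V_1)\cup(V_2\setminus I)$, so $U$ or its complement has at most $36\delta\nu$ vertices. Hence one side contains at most $36\delta\nu$ vertices of $I$. The other side, say $V_1$, contains at least $(\frac12-37\delta)\nu\ge0.4\nu$ of them. These have at least $0.4\nu$ neighbours in $V_2$, none of which is heavy. So $D(c)\ge0.4\nu-0.1\nu$, and the claim follows.

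Apply Lemma 4(i) to $\Omega_0$, and Lemma 4(ii) with $S=V_1$ and $S=V_2$. We obtain

$$\frac{|\Omega_0|}{|\Omega_\pm|}\le e^{-\lambda(\delta-2\eta)\nu}\le e^{-2\nu}.$$

Recolouring one vertex of $G$ changes $D$ by at most 1, and $n/(2\Delta)\le\nu/2$. So a chain as in (b) cannot step between $\Omega_+$ and $\Omega_-$. One of these sets, say $\Omega_+$, contains at most half of $\Omega$. Start the chain from the uniform distribution on $\Omega_+$. As the steady state is uniform, no colouring ever has probability greater than $1/|\Omega_+|$. The chain therefore leaves $\Omega_+$ within $T$ steps with probability at most $Te^{-2\nu}$. Its mixing time is at least $\frac14e^{2\nu}\ge\zeta^n$, which proves (b). $\square$

Since only P1 was used, there are explicit examples. The Paley graph on $h$ vertices satisfies $\big||N(X)|-h2^{-|X|}\big|\le|X|\sqrt h$ [3]. Hence (a) and (b), with $p=\frac12$, hold for all sufficiently large Paley graphs.

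## 3 Connectedness of the Glauber dynamics

In this section we prove Theorem 1(c). Let $r=\Delta_+$ and $\mu=hp^r$. By (3), and since $r\le\frac32\ln h$,

$$p^r=h^{-1+o(1)},\qquad e^{2\mu}\le h^{r/5}.\tag{7}$$

Say that an $r$-set $Y\subseteq W\setminus\{x\}$ *forces* $x$ if

(i) every member of $Y$ is adjacent to $x$,

(ii) no colour outside $Y\cup\{x\}$ is adjacent to all of $Y$,

(iii) no $y\in Y$ is adjacent to all of $Y\setminus\{y\}$.

These conditions do not involve the loops, and they imply that $N(Y)=\{x\}$. We will build a coloured graph in which every vertex sees a set that forces its own colour. To keep the degree down to $r+1$, almost every edge has to help force both of its ends. So we first show that forcing sets use the edges of $H$ almost equally often. The calculation resembles the one for the domination number of a random graph [22].

Let $A$ be the adjacency matrix of $H$. For $x\ne y$, let $f(x,y)$ be the number of sets which force $x$ and contain $y$.

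**Lemma 5** *There is an integer $m\ge h$, depending only on $h$ and $p$, such that $\mathbf E|f(x,y)-mA(x,y)|\le h^{-1/5}m$ for all $x\ne y$.*

**Proof** If $A(x,y)=0$ then $f(x,y)=0$, so condition on $A(x,y)=1$. Conditions (i)–(iii) concern disjoint sets of pairs. A given set $Y\ni y$ thus forces $x$ with probability

$$q=\kappa\,p^{r-1}(1-p^r)^{h-r-1},$$

where $\kappa\ge1-rp^{r-1}$ is the probability of (iii). By (7), the mean $\bar f=\binom{h-2}{r-1}q$ is at least $h^{(4/5-o(1))r}$, which exceeds $h$.

Let $Y$ and $Y'$ contain $y$, with $|Y\cap Y'|=i$. Ignoring (iii), and using (ii) only outside $Y\cup Y'$, we see that both force $x$ with probability at most

$$p^{2r-i-1}(1-2p^r+p^{2r-i})^{h-2r}\le(1+h^{-1+o(1)})\,q^2p^{1-i}\exp(2\mu p^{r-i}).$$

For a given $Y$, the proportion of sets $Y'\ni y$ with $|Y\cap Y'|=i$ is at most $(r^2/h)^{i-1}$. Put $\theta=r^2/(ph)=h^{-1+o(1)}$. Then

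$$\frac{\mathbf E\,f(x,y)^2}{\bar f^{\,2}}\le(1+h^{-1+o(1)})\sum_{i=1}^r\theta^{i-1}\exp(2\mu p^{r-i}).$$

For $i\le r/2$ we have $\mu p^{r-i}\le h^{-1/2+o(1)}$, so these terms sum to at most $1+h^{-1/2+o(1)}$. Each remaining term is at most $\theta^{r/2-1}h^{r/5}\le h^{-r/4}$. The standard deviation of $f(x,y)$ is therefore at most $h^{-1/4+o(1)}\bar f$. Take $m=\lfloor\bar f\rfloor$. $\square$

Call $x$ *good* if

$$\sum_{y\ne x}|f(x,y)-mA(x,y)|\le h^{0.9}m.\tag{8}$$

By Lemma 5 and Markov's inequality, a given colour fails to be good with probability at most $h^{-0.1}$. So **whp** at most $h^{0.95}$ colours fail. By P1, we may also assume that each colour is adjacent to at least $ph/2$ others.

Fix a good $x$, and consider the sets which force it. First discard those containing a colour which is not good. By (8) there are at most $(h^{0.95}+h^{0.9})m$ of these. Then, as long as some colour lies in more than $m$ sets, discard a set containing it. By (8) this happens at most $h^{0.9}m$ times. Let $\mathcal F_x$ be the remaining family, and let $f'(x,y)\le m$ be the number of its members containing $y$.

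Fewer than $2h^{0.95}m$ sets were discarded, each of size $r$. Summing over the good neighbours $y\ne x$ of $x$, we obtain

$$\sum_y\big(m-f'(x,y)\big)\le3rh^{0.95}m,\qquad\text{and hence}\qquad|\mathcal F_x|=\frac1r\sum_yf'(x,y)\ge\frac{phm}{3r}.$$

The total shortfall is thus smaller than $|\mathcal F_x|$. Regard the members of $\mathcal F_x$ as lists, with repetition allowed. By appending at most one entry to each list, we can arrange that every good neighbour $y\ne x$ appears exactly $m$ times in all.

Now create a vertex of colour $x$ for each good $x$ and each list in $\mathcal F_x$. For each edge $xy$ of $H$ between distinct good colours, match the $m$ occurrences of $y$ in the lists of $\mathcal F_x$ with the $m$ occurrences of $x$ in the lists of $\mathcal F_y$. Join the corresponding vertices, and merge any parallel edges.

The result is an $H$-coloured simple graph of maximum degree at most $r+1$. Every vertex sees a set which forces its colour, so no vertex can be recoloured. The same is true of the bipartite double cover of this graph. The cover has at least two $H$-colourings, since it can be mapped onto an edge of $H$ in either direction. So the Glauber dynamics on it is not ergodic. Positive weights do not change which moves are possible, and Theorem 1(c) follows. $\square$

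## 4 Sampling algorithm

We now prove Theorem 1(d). Let $\Delta=\Delta_-$ and $\mu=hp^\Delta$. As $\Delta\le\frac32\ln h$,

$$\mu\ge K\Delta\ln h\ge K\Delta^2/2.\tag{9}$$

Changing the colour of one neighbour typically changes the conditional distribution of a vertex by about $1-p$ in variation distance. This is far too much for Dobrushin's condition, so we will bound correlations instead.

Write $m_X=hp^{|X|}$, and let $\|\cdot\|$ denote the operator norm of a matrix. We use two properties of $H$, in which $C_1$ is an absolute constant that does not depend on $K$.

**P2** If $|X|\le\Delta$, then $\frac12m_X\le|N(X)\setminus X|\le2m_X$.

**P3** If $|X|,|Y|\le\Delta-1$, then the matrix with entries $A(x,y)-p$, for $x\in N(X)\setminus Y$ and $y\in N(Y)\setminus X$, has norm at most $C_1\sqrt{p\max(m_X,m_Y)}$.

We confirm below that both hold **whp** for every choice of loops. We take $K\ge32C_1^2$.

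**Lemma 6** *Assume P2 and P3, and let $|X|,|Y|\le\Delta-1$. Choose $(x,y)$ uniformly from the adjacent pairs in $N(X)\times N(Y)$. Then, for all real functions $f$ and $g$,*

$$|\mathrm{Cov}(f(x),g(y))|\le\sigma\sqrt{\mathrm{Var}\,f(x)\;\mathrm{Var}\,g(y)},\qquad\text{where }\sigma=\frac1{2\Delta}.$$

**Proof** In the bipartite graph of adjacent pairs, $x$ has degree $d_x=|N(Y\cup\{x\})|$ and $y$ has degree $e_y=|N(X\cup\{y\})|$. The largest possible correlation is the second singular value of the matrix with entries $A(x,y)/\sqrt{d_xe_y}$. This is at most the distance, in norm, from that matrix to any matrix of rank one.

Put $\rho_x=1$ if $x\in Y$, and $\rho_x=p$ otherwise. Put $\tau_y=1$ if $y\in X$, and $\tau_y=p$ otherwise. By P2,

$$d_x\ge\rho_xm_Y/2,\qquad e_y\ge\tau_ym_X/2.$$

It suffices to bound the norm of the matrix

$$M(x,y)=\frac{A(x,y)-\rho_x\tau_y/p}{\sqrt{d_xe_y}}.$$

If $x\in Y$ or $y\in X$, then $A(x,y)=1$. So $M(x,y)=0$ when exactly one of these conditions holds, and $M$ is block diagonal with two blocks. Note that $pm_X,pm_Y\ge\mu$.

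By P3, the block with $x\notin Y$ and $y\notin X$ has norm at most

$$\frac{2C_1\sqrt{p\max(m_X,m_Y)}}{p\sqrt{m_Xm_Y}}\le\frac{2C_1}{\sqrt\mu}.$$

The block with $x\in Y$ and $y\in X$ has at most $\Delta$ rows and columns. Its entries have absolute value at most $2/(p\sqrt{m_Xm_Y})\le2/\mu$, so its norm is at most $2\Delta/\mu$. By (9), both bounds are at most $1/(2\Delta)$. $\square$

Let $G$ have maximum degree at most $\Delta$. By P2, every $H$-colouring of an induced subgraph extends greedily to $G$. In particular, we can find a starting state for the chain.

Fix a non-empty set $U\subseteq V$ and an $H$-colouring of $G-U$, and let $\pi$ be the uniform distribution on its extensions. We call such a $\pi$ a *pinned* distribution. For $v\in U$, let $E_v$ be conditional expectation given the colours of all vertices except $v$, and let $Q_v=\mathrm{Id}-E_v$. These are orthogonal projections on $L^2(\pi)$.

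Leake and Oveis Gharan [16] showed that a bound like Lemma 6 implies spectral independence. We include a direct argument, which also gives the spectral gap. Its method, squaring a sum of projections, is standard for quantum spin chains [12].

**Lemma 7** *Assume P2 and P3. The support of every pinned distribution $\pi$ is connected under single-vertex changes, and*

$$\mathrm{Var}_\pi f\le2\sum_{v\in U}\|Q_vf\|_\pi^2\qquad\text{for all }f.\tag{10}$$

**Proof** We prove connectedness by induction on $|U|$, the case $|U|=1$ being clear. Take distinct $u,v\in U$, and let $X,Y$ be the sets of colours on their neighbours outside $U$. The possible pairs $(c(u),c(v))$ are the edges of a bipartite graph with sides $N(X)$ and $N(Y)$. If $uv\notin E$, this graph is complete. If $uv\in E$, it is connected by Lemma 6, since otherwise the indicator of a component would give correlation 1. By induction, any two extensions which agree at $u$ or at $v$ are connected. Hence all extensions are connected.

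Now let $Q=\sum_{v\in U}Q_v$. If $u\ne v$ are not adjacent, then $Q_u$ and $Q_v$ commute, so $Q_uQ_v+Q_vQ_u\succeq0$.

If $u$ and $v$ are adjacent, fix the colours of all other vertices. Then $(c(u),c(v))$ is distributed as in Lemma 6. Let $f$ be a function of this pair with mean zero, and put $a=\|E_uf\|^2+\|E_vf\|^2$. The functions $E_uf$ and $E_vf$ have mean zero, and they depend only on $c(v)$ and $c(u)$ respectively. So Lemma 6 gives

$$a=\langle f,E_uf+E_vf\rangle\le\|f\|\sqrt{(1+\sigma)a}.$$

Thus $a\le(1+\sigma)\|f\|^2$, that is, $\langle f,(Q_u+Q_v)f\rangle\ge(1-\sigma)\|f\|^2$. Since $Q_u+Q_v$ annihilates constants, it has no eigenvalue in $(0,1-\sigma)$. This holds for every colouring of the other vertices, so $(Q_u+Q_v)^2\succeq(1-\sigma)(Q_u+Q_v)$ on $L^2(\pi)$. Equivalently,

$$Q_uQ_v+Q_vQ_u\succeq-\sigma(Q_u+Q_v).$$

Summing over all pairs, we get $Q^2\succeq(1-\sigma\Delta)Q=\frac12Q$. So every non-zero eigenvalue of $Q$ is at least $\frac12$. By connectedness, the kernel of $Q$ consists of the constants, and (10) follows. $\square$

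With $U=V$, the transition matrix of the Glauber dynamics is $\mathrm{Id}-Q/n$. It is positive semidefinite, and by Lemma 7 it is ergodic with spectral gap at least $1/(2n)$. In the same way, the dynamics for every pinned distribution mixes in polynomial time.

For the sharper bound we use a theorem of Chen, Liu and Vigoda [6, Theorem 1.9]. It gives variation distance $\epsilon$ after $O(n\log(n/\epsilon))$ steps for a spin system of bounded degree, provided that there are constants $\beta,\chi>0$ such that every pinned distribution satisfies the following conditions.

(i) Its support is connected under single-vertex changes.

(ii) Every colour which is possible at a vertex has probability at least $\beta$ there.

(iii) $\mathrm{Var}\sum_vf_v(c(v))\le(1+\chi)\sum_v\mathrm{Var}f_v(c(v))$ for all real functions $f_v$. (This is $\chi$-spectral independence, written as a quadratic form.)

The implied constant depends only on $\beta$, $\chi$ and the degree.

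Condition (i) is part of Lemma 7. Condition (iii), with $\chi=1$, follows from (10): for $f=\sum_vf_v(c(v))$ we have $\|Q_vf\|_\pi^2=\|Q_vf_v\|_\pi^2\le\mathrm{Var}f_v$.

For (ii), let $x$ be possible at $v$. Given any colouring in the support, erase the colours of $v$ and of its neighbours in $U$, give $v$ the colour $x$, and complete the colouring greedily. This map is at most $h^{\Delta+1}$-to-one, so we may take $\beta=h^{-\Delta-1}$.

To count, fix a colouring $c$ and an ordering of $V$. Then $1/|\Omega|$ is the product over $v$ of the probability that $v$ has colour $c(v)$, given that all earlier vertices agree with $c$. Each factor is at least $\beta$, and can be estimated by running the dynamics for a pinned distribution. This gives an FPRAS in the usual way [15].

**Proof of properties P2 and P3:** The variable $|N(X)\setminus X|$ is binomial with mean $(1-o(1))m_X$, and $m_X\ge\mu$. So P2 fails for a given $X$ with probability at most $2e^{-\mu/9}$. There are at most $h^{2\Delta}$ sets $X$, and so by (9) P2 holds **whp**.

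For P3 we use a bound of Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13]. Let $B$ be a random symmetric matrix of order at most $h$. Suppose that its entries on and above the diagonal are independent, have mean zero and lie in $[-1,1]$, and that the variances in each row sum to at most $\omega^2$. Then, for an absolute constant $C_0$ and all $z\ge0$,

$$\mathbf{Pr}\big(\|B\|\ge C_0(\omega+z)\big)\le he^{-z^2}.\tag{11}$$

Fix $X$ and $Y$, and put $m=\max(m_X,m_Y)$, so that $pm\ge\mu$. Let $R=N(X)\setminus(X\cup Y)$ and $S=N(Y)\setminus(X\cup Y)$. These sets do not depend on the loops. The matrix in P3 has its rows in $R\cup(X\setminus Y)$ and its columns in $S\cup(Y\setminus X)$, so it is enough to bound four blocks. The block $(X\setminus Y)\times(Y\setminus X)$ has norm at most $\Delta\le\sqrt{pm}$. For the others we first expose part of $H$:

- for $R\times S$, the pairs meeting $X\cup Y$;
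- for $(X\setminus Y)\times S$, the pairs meeting $Y$;
- for $R\times(Y\setminus X)$, the pairs meeting $X$.

In each case this determines the rows and columns of the block, but exposes none of the pairs which index its entries. Unless P2 fails, there are at most $2m$ rows and $2m$ columns.

Setting the entries of the form $(x,x)$ to zero changes the norm by at most 1, and removes the dependence on loops. What remains is a submatrix of a symmetric matrix $B$, indexed by the union of the rows and columns, whose entries for pairs not occurring in the block are zero. We may apply (11) with $\omega=2\sqrt{pm}$ and $z=\sqrt\mu$. The block therefore has norm at most $(3C_0+1)\sqrt{pm}$, except with probability $he^{-\mu}$.

There are at most $h^{4\Delta}$ pairs $X,Y$. So by (9), P3 holds **whp** with $C_1=9C_0+4$. This completes the proof of Theorem 1. $\square$

**Proof of Corollary 2** By P2, $\gamma(H)\ge\Delta_-+1$. By section 3, some set $Y$ of size $\Delta_+$ has $N(Y)=\{x\}$ for some $x$. By P1 there is a colour not adjacent to $x$, and adding it to $Y$ shows that $\gamma(H)\le\Delta_++1$. The corollary now follows from (1), with $C=3$ whenever $\Delta_+-\Delta_-\le2$. $\square$

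We end with two questions. First, the graphs of section 2 depend on having many vertices with the same neighbourhood. Does efficient sampling extend beyond $\Delta^*+O(1)$, perhaps as far as $\log_bh-O(1)$, when $G$ has no 4-cycles? Second, the graphs in parts (b) and (c) are bipartite, but those in part (a) are not. We do not know whether approximate counting on bipartite graphs is NP-hard at degree $\Delta^*+O(1)$.
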